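# The Exact Worst-Case Margin of Deadbeat Price Averaging for Internet Flow Control

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Enhanced Random Early Marking lets each link average its own past prices, ideally with weights that put all poles of the linearized network at the origin. We determine how much relative error in the source sensitivities such a deadbeat law can be guaranteed to tolerate. Let $H$ be the sensitivity-weighted mean number of bottlenecks on the routes through a link, maximized over links. With centralized design, signed weights and any finite memory, the best margin attainable on the worst network is exactly $\max\{2/H-1,0\}$. For each $H>2$ and $L>H$ there are $L$-link networks, with even round trip delays, on which every deadbeat averaging law has margin at most $(H-1)^{1-L}$. The margin also decays exponentially on a ring with routes of at most three links. On large such rings, for suitable nearly quadratic utilities, every deadbeat averaging law has a periodic trajectory exponentially close to equilibrium. The limit on the margin disappears if links may also filter past rates.**

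*Keywords*— **Optimization flow control, REM, feedback delay, deadbeat control, stability margin**

## I. INTRODUCTION

Athuraliya, Lapsley and Low [1] proposed to accelerate Random Early Marking (REM) by price averaging. A link forms its next price from its own past prices and its latest measurement of excess demand. Ideally the weights are computed centrally so that the linearized network is *deadbeat*, meaning that it settles in finite time. They warn that this leaves no choice of stepsize and can cost global stability. We ask how far better weights and longer memory can repair this.

The *margin* of a law is the relative error in the source sensitivities that it tolerates without losing linear stability. We show that the worst-case margin of deadbeat averaging has a threshold at mean hop count $H=2$. Below it, we construct a deadbeat law with margin at least $2/H-1$ for any number of links and any delays, and prove this constant optimal. Above it, the margin of every deadbeat law can be exponentially small. For example, extend the two-link topology of [1] to ten links, with equally sensitive sources and symmetric delays. Then every deadbeat averaging law, of any memory, is destabilized by a relative error of $10^{-9}$.

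The closest limits on speed that we know concern one filter shared by all coordinates. Wu et al. [4] derive the optimal rate on quadratics from a gain margin problem, and Gürbüzbalaban et al. [5] show which of the standard momentum methods lose acceleration under a common delay. Those arguments decouple along eigenvectors of the Hessian, which is impossible when every link has its own filter. In flow control, Paganini, Doyle and Low [3] obtain local stability on arbitrary networks but do not assign poles. Work on decentralized pole placement [6] concerns the existence of a controller. Fragility is known for single-input pole placement [7] and for heterogeneous vehicle strings [8]. We know of no earlier bound on the margin of link-dependent price filters of unrestricted length.

Our constructions use sequential loop closing [9], the Youla parametrization [10], and the classical comparison argument for diagonally dominant matrices. Our bound uses the matrix-tree theorem [11]. Convexity of tree sums in logarithmic weights has been used before to minimize Laplacian determinants, for example in [12].

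Section II gives the model. Section III proves the matching bounds and treats rate filtering. Section IV works out two networks and the consequence for the nonlinear algorithm. Section V states what remains open.

## II. OPTIMIZATION MODEL AND PRICE AVERAGING

We use the model of [1], [2]. There are $L$ links with capacities $c_l$. Source $s$ uses a nonempty set $L(s)$ of links, and $S(l)$ is the set of sources using link $l$. The delays $\tau_{ls}$ from link to source and $\tau_{sl}$ from source to link are nonnegative integers. Let $\bar d$ be the maximum of $\tau_{sl}+\tau_{ks}$ over $s$ and $l,k\in L(s)$.

Each source has an increasing, strictly concave utility $U_s$. The source rates, within their limits, and the link loads are

$$x_s(t)=U_s'^{-1}\Big(\sum_{l\in L(s)}p_l(t-\tau_{ls})\Big),\qquad y_l(t)=\sum_{s\in S(l)}x_s(t-\tau_{sl}).$$

As in [1], we keep only bottleneck links, so the equilibrium prices $p_l^*$ are positive, and we assume that the equilibrium rates $x_s^*$ are interior. The *sensitivity* of source $s$ is $\beta_s=-1/U_s''(x_s^*)>0$. Throughout we assume that the matrix

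$$A_{lk}=\sum_{s\in S(l)\cap S(k)}\beta_s$$

is positive definite. This holds if every link has a single-link source. The *mean hop count* is

$$H=\max_l\frac{\sum_{s\in S(l)}\beta_s|L(s)|}{\sum_{s\in S(l)}\beta_s}=\max_l\frac{\sum_kA_{lk}}{A_{ll}}.$$

An *averaging law* with memory $m$ is

$$p_l(t+1)=\sum_{\tau=0}^{m-1}\mu_l(\tau)p_l(t-\tau)+\gamma_l\,(y_l(t)-c_l),\qquad\sum_\tau\mu_l(\tau)=1. \tag{1}$$

The law in [1, (12)] has $m=\bar d+1$. We allow any finite $m\ge\bar d+1$, any real weights and any real $\gamma_l\ne0$, all chosen with full knowledge of the network. (A zero gain would leave a pole at 1.)

## III. MARGIN OF PRICE AVERAGING

### A. Linearized system

Let $z$ denote the unit delay, and put

$$d_l(z)=\frac{1-\sum_\tau\mu_l(\tau)z^{\tau+1}}{\gamma_l},\qquad P_{lk}(z)=\sum_{s\in S(l)\cap S(k)}\beta_sz^{1+\tau_{sl}+\tau_{ks}}.$$

Averaging laws correspond exactly to real polynomials $d_l$ with $d_l(0)\neq0$ and $d_l(1)=0$. With $\tilde p=p-p^*$ and $D=\mathrm{diag}(d_l)$, the linearized system is

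$$F(z)\tilde p=0,\qquad F=D+P,\qquad F(1)=A.$$

Its nonzero poles $\lambda_i$ are given by

$$\det F(z)=\det D(0)\prod_i(1-\lambda_iz),$$

and there are at most $mL$ of them. The law is *stable* if $\det F$ has no zero in $|z|\le1$. It is *deadbeat* if $\det F$ is constant. For a stable law define

$$Q=\frac{\det F(-1)}{\det A}=\prod_i\frac{1+\lambda_i}{1-\lambda_i}. \tag{2}$$

Thus $Q=1$ for deadbeat laws, and $Q\le\big(\frac{1+\rho}{1-\rho}\big)^{mL}$ if all poles have modulus at most $\rho<1$.

The *margin* $\eta$ of a stable law is the supremum of those $\delta\in[0,1)$ such that the law, with its coefficients frozen, is stable for all sensitivities $\beta'$ satisfying $|\beta_s'-\beta_s|\le\delta\beta_s$ for every $s$.

We do not use the coefficientwise criterion of [1, Theorem 1], because it does not imply the deadbeat property. In the network simulated there, with all three sources active, take $\gamma_1=\gamma_2=1/3$. Put weight $1/3$ on lags $4,5,6$ at link 1 and on lags $2,5,6$ at link 2. The criterion holds, yet $\det F=9-6z^6$.

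### B. Deadbeat controller

We apply Gaussian elimination to $F$ and let each link make its own pivot constant. Recursively in $\min(l,k)$, define

$$B_{lk}(z)=P_{lk}(z)-\sum_{j<\min(l,k)}\frac{B_{lj}(z)B_{jk}(z)}{\pi_j},\qquad\pi_l=B_{ll}(1),\qquad d_l(z)=\pi_l-B_{ll}(z). \tag{3}$$

**Theorem 1:** On every network, (3) defines a deadbeat averaging law with positive gains and memory at most $2^{L-1}(\bar d+1)$. If $H<2$, its margin is at least $2/H-1$.

*Proof:* At $z=1$, the recursion is Gaussian elimination of the positive definite matrix $A$, so every $\pi_l>0$. By induction, $B_{lk}(0)=0$ and $\deg B_{lk}\le2^{\min(l,k)-1}(\bar d+1)$. Hence $d_l(0)=\pi_l$ and $d_l(1)=0$. We therefore have an averaging law with $\gamma_l=1/\pi_l$ and the stated memory.

Let $\Pi=\mathrm{diag}(\pi_l)$, and let $B^-$ and $B^+$ be the strictly lower and upper triangular parts of $B$. Comparing entries gives

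$$F=(I+B^-\Pi^{-1})\,\Pi\,(I+\Pi^{-1}B^+). \tag{4}$$

So $\det F=\prod_l\pi_l$ is constant.

Now suppose $H<2$. The matrix $C=2\,\mathrm{diag}(A_{ll})-A$ is symmetric and strictly diagonally dominant with positive diagonal, so it is positive definite. Its elimination is

$$C=(I-W^-N^{-1})\,N\,(I-N^{-1}W^+),\qquad N=\mathrm{diag}(\nu_l), \tag{5}$$

where, for $l\ne k$,

$$W_{lk}=A_{lk}+\sum_{j<\min(l,k)}\frac{W_{lj}W_{jk}}{\nu_j}\ge0,\qquad\nu_l=A_{ll}-\sum_{j<l}\frac{W_{lj}W_{jl}}{\nu_j}>0.$$

On $|z|\le1$ we have $|P_{lk}(z)|\le A_{lk}$. Induction on $\min(l,k)$ then gives $\pi_l\ge\nu_l$ and $|B_{lk}(z)|\le W_{lk}$ for $l\ne k$. Inverting the triangular factors in (4) and (5) by their finite Neumann series yields the entrywise bound

$$|F(z)^{-1}|\le C^{-1},\qquad|z|\le1.$$

Let $\mathbf a$ be the vector of diagonal entries of $A$. Then $A\mathbf1\le H\mathbf a$ and $C\mathbf1\ge(2-H)\mathbf a$. Since $C^{-1}$ is entrywise nonnegative,

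$$C^{-1}A\mathbf1\le\frac{H}{2-H}\mathbf1.$$

Relative errors of at most $\delta$ in the sensitivities change $F$ to $F+E$, with $|E(z)|\le\delta A$ entrywise on the disc. Every absolute row sum of $F^{-1}E$ is thus at most $\delta H/(2-H)$. If $\delta<2/H-1$, this is less than 1, so $F+E$ is nonsingular on the disc. ■

In particular, $H<2$ whenever routes have at most two links and every link has a single-link source.

### C. A bound for every stable law

We next bound the margin from above on networks satisfying three conditions.

- **C1.** Delays are symmetric: $\tau_{ls}=\tau_{sl}$.
- **C2.** There are integers $a_l,b_s$ with $\tau_{ls}\equiv a_l+b_s\pmod2$ whenever $l\in L(s)$.
- **C3.** $A$ is irreducible and invariant under a transitive group of permutations of the links.

No symmetry is required of the law. Let $\alpha_1\ge\dots\ge\alpha_L>0$ be the eigenvalues of $A$. Under C3 every row of $A$ sums to $\alpha_1$.

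**Theorem 2:** Assume C1–C3. For every stable averaging law there is $g>1$ such that multiplying all sensitivities by any factor $g'\ge g$ destroys stability, and

$$\prod_{j=1}^L\Big(g\,\frac{\alpha_1}{\alpha_j}-1\Big)\le Q. \tag{6}$$

In particular, $\eta\le g-1$.

*Proof:* *Step 1: stability forces definiteness.* By C1, $F(x)$ is real symmetric for real $x$. It is positive definite at $x=1$ and, by stability, nonsingular on $[-1,1]$. Hence $F(-1)$ is positive definite.

Put $\Sigma=\mathrm{diag}((-1)^{a_l})$ and $\Delta=D(-1)$. By C1 and C2, $P(-1)=-\Sigma A\Sigma$, so $\Sigma F(-1)\Sigma=\Delta-A$. With (2),

$$\Delta-A\succ0,\qquad\det(\Delta-A)=Q\det A. \tag{7}$$

*Step 2: the critical factor.* By (7), $\Delta$ has positive diagonal. The matrix $\Delta^{-1}A$ is nonnegative and irreducible, and it is similar to $\Delta^{-1/2}A\Delta^{-1/2}\prec I$. The Perron–Frobenius theorem gives a positive vector $v$ and $g>1$ with

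$$\Delta v=gAv. \tag{8}$$

For $g'\ge g$ we have $v^T(\Delta-g'A)v\le0$. Step 1, applied to the sensitivities $g'\beta_s$, shows that the law is not stable for them.

*Step 3: unequal links do not help.* For $u\in\mathbb R^L$ put $w_{lk}=A_{lk}e^{u_k-u_l}$ and

$$K(u)=g\,\mathrm{diag}\Big(\sum_kw_{lk}\Big)-[w_{lk}],\qquad f(u)=\det K(u).$$

By (8), $K(\log v)=V^{-1}(\Delta-A)V$, where $V=\mathrm{diag}(v_l)$. Thus $f(\log v)=Q\det A$.

Form a directed graph on $\{0,1,\dots,L\}$. For distinct links $l,k$, give the arc $l\to k$ weight $w_{lk}$. Give the arc $l\to0$ weight $(g-1)\sum_kw_{lk}$. Then $K_{ll}$ is the total weight leaving $l$, and $K_{lk}$ is minus the weight of $l\to k$. The directed matrix-tree theorem [11] states that the determinant of such a matrix is the sum, over spanning trees directed towards 0, of the product of the arc weights.

It follows that $f$ is a nonnegative combination of exponentials of linear forms in $u$, so $f$ is convex. It is also invariant under the group in C3. The average of $\log v$ over this transitive group is a constant vector, at which $K=g\alpha_1I-A$. Jensen's inequality gives

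$$Q\det A=f(\log v)\ge\det(g\alpha_1I-A).$$

Dividing by $\det A$ proves (6). ■

If all links use the same law, then $v$ is constant and (6) is an equality. The memory enters (6) only through the poles, so for deadbeat laws it does not enter at all.

Exact symmetry of the sensitivities is not essential. Suppose $\beta_s^0\le\beta_s\le\sigma\beta_s^0$, where $\beta^0$ gives a matrix $A^0$ satisfying C3. Steps 1 and 2 are unchanged. The tree sum can only decrease when $A$ is replaced by $A^0$, and $\det A\le\sigma^L\det A^0$. Hence (6) holds with the eigenvalues of $A^0$ and right side $\sigma^LQ$.

### D. Exact worst-case margin

The *parking lot* has one source of sensitivity $\beta>0$, labelled 0, that crosses all $L$ links. Each link also has one single-link source of sensitivity 1. The topology simulated in [1] is the case $L=2$, $\beta=1$. Here

$$A=I+\beta\mathbf1\mathbf1^T,\qquad\alpha_1=1+\beta L,\qquad\alpha_2=\dots=\alpha_L=1,\qquad H=\frac{1+\beta L}{1+\beta}.$$

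Condition C3 holds. Any symmetric delays satisfy C2: take $a_l=\tau_{l0}$ and $b_0=0$, and choose $b_s$ separately for each single-link source.

Moreover, $F$ is a diagonal matrix plus the rank one matrix $\beta z\,[z^{\tau_{0l}}z^{\tau_{k0}}]_{l,k}$. By the determinant formula for a rank one update, $\det F$ depends on the delays only through the round trips $\tau_{sl}+\tau_{ls}$, whatever the sensitivities. Theorem 2 therefore applies to the parking lot whenever all round trips are even.

**Theorem 3:** Let $h>1$ and $L>h$. The parking lot with $\beta=(h-1)/(L-h)$ has $H=h$. If its round trips are even, the margin of every deadbeat averaging law satisfies

$$\eta\,\big(h(1+\eta)-1\big)^{L-1}\le1, \tag{9}$$

and in particular $\eta\le(h-1)^{1-L}$. Consequently, for every $h\ge1$,

$$\inf_{\text{networks with }H\le h}\ \ \sup_{\text{deadbeat averaging laws}}\ \eta\;=\;\max\Big\{\frac2h-1,\ 0\Big\}. \tag{10}$$

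*Proof:* Substitution gives $H=h$ and $\alpha_1=h(1+\beta)\ge h$. With $Q=1$, (6) reads $(g-1)(g\alpha_1-1)^{L-1}\le1$. Since $1+\eta\le g$, this implies (9).

Fix $\eta_0>\max\{2/h-1,0\}$. Then $h(1+\eta_0)-1>1$, so for large $L$ no $\eta\ge\eta_0$ satisfies (9). This proves "$\le$" in (10) for $h>1$. For $h=1$ it holds because $\eta\le1$ by definition. Theorem 1 gives "$\ge$". ■

The condition number of $A$ in these examples tends to $h$ as $L\to\infty$. Thus the exponential loss occurs on well conditioned optimization problems.

### E. Filtering past rates

The design in [1] uses only the latest rate measurement. To isolate the effect of this choice, consider the wider class

$$p_l(t+1)=\sum_\tau\mu_l(\tau)p_l(t-\tau)+\sum_\tau\gamma_l(\tau)\,(y_l(t-\tau)-c_l), \tag{11}$$

with finite sums over $\tau\ge0$ and $\sum_\tau\mu_l(\tau)=1$. Put $e_l=1-\sum_\tau\mu_l(\tau)z^{\tau+1}$ and $n_l=\sum_\tau\gamma_l(\tau)z^\tau$. These are arbitrary real polynomials with $e_l(0)=1$ and $e_l(1)=0$. Stability, margin and the deadbeat property are defined as before, with $F$ replaced by

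$$G=\mathrm{diag}(e_l)+\mathrm{diag}(n_l)P.$$

**Theorem 4:** For every network and every $\delta\in[0,1)$, some deadbeat law of the form (11) has margin at least $\delta$.

*Proof:* Let $\mathcal B$ be the compact box $|\beta_s'-\beta_s|\le\delta\beta_s$. Let $G_k$ be the leading $k\times k$ block of $G$, with $\det G_0=1$. Call continuous functions $(e_l,n_l)_l$ on the closed unit disc *good* if $\det G_k(z)\ne0$ for all $k$, all $|z|\le1$ and all $\beta'\in\mathcal B$. By compactness, goodness survives uniformly small changes of these functions.

The gradient law $e_l=1-z$, $n_l=\gamma$ is good for small $\gamma>0$. Indeed, $P(1)\succeq(1-\delta)A$ throughout $\mathcal B$. So $P(z)$ has positive definite Hermitian part on a fixed neighbourhood of 1. On the part of the disc in that neighbourhood so does each $G_k$, since $\mathrm{Re}(1-z)\ge0$. On the rest of the disc, $\gamma\|P(z)\|<|1-z|$ once $\gamma$ is small.

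Suppose we have a good law with $\det G_j\equiv1$ for all $j<k$ at the nominal sensitivities. Expanding the nominal determinant $\chi=\det G_k$ along row $k$ gives

$$\chi=e_k+n_k\psi,$$

where $\psi$ is a real polynomial that does not depend on link $k$'s law, and $\psi(0)=0$.

Since $\chi$ has no zero on the disc, dividing $(e_k,n_k)$ by $\chi$ preserves goodness. The resulting pair is $(1-n\psi,n)$, where $n=n_k/\chi$ is analytic on a neighbourhood of the disc. A Taylor polynomial plus a small constant gives a real polynomial $\hat n$, arbitrarily close to $n$ on the disc, with $\hat n(1)=n(1)$.

Give link $k$ the pair $(1-\hat n\psi,\hat n)$. Its first component equals 1 at $z=0$ and $e_k(1)/\chi(1)=0$ at $z=1$, so it has the form (11). For a close enough approximation the law is still good. The nominal $\det G_k$ is now identically 1, and the smaller blocks are unchanged. After step $k=L$ the law is deadbeat and good. ■

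## IV. EXAMPLES

### A. Equally sensitive sources

The *ring* has an even number $L\ge4$ of links, indexed modulo $L$. For each $l$, one source uses link $l$ alone, with any symmetric delay. Another uses links $l,l+1,l+2$, with symmetric delays $T,T+1,T+2$, where $T\ge0$ is an integer. All sensitivities equal 1, so $H=5/2$. Conditions C1–C3 hold, with $a_l=l$. The eigenvalues of $A$ are

$$\alpha(\omega)=1+(1+2\cos\omega)^2\in[1,10],\qquad\omega=2\pi j/L,\quad0\le j<L.$$

**Corollary 1:** For every stable averaging law, the factor $g$ of Theorem 2 satisfies

(a) $g-1\le L^{1-L}\,Q$ on the parking lot with $\beta=1$ and even round trips;

(b) $g-1\le L^{-2}(1.29)^{-L}\,Q$ on the ring.

*Proof:* Since $g>1$, (6) gives

$$g-1\le Q\prod_{j\ge2}\frac{\alpha_j}{\alpha_1-\alpha_j}. \tag{12}$$

In case (a), $\alpha_1=L+1$ and all other eigenvalues equal 1.

In case (b), $\alpha_1=10$ and

$$10-\alpha(\omega)=(2-2\cos\omega)(4+2\cos\omega),\qquad\alpha(\omega)=|1+i+2\cos\omega|^2.$$

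Factoring $X^L-1$ gives the following identities, the second for even $L$:

$$\prod_{\omega\ne0}(2-2\cos\omega)=L^2,\qquad\prod_\omega(X+X^{-1}+2\cos\omega)=X^L(1-X^{-L})^2.$$

Let $\xi=2+\sqrt3$, so that $\xi+\xi^{-1}=4$. Let $\zeta+\zeta^{-1}=1+i$ with $|\zeta|>1$. Then $|\zeta|^2+|\zeta|^{-2}=1+\sqrt5$, so $2.89<|\zeta|^2<2.891$ and $\xi/|\zeta|^2>1.29$. After removing the factors 10 and 6 that belong to $\omega=0$, the product in (12) equals

$$\frac1{L^2}\Big(\frac{|\zeta|^2}{\xi}\Big)^L\cdot\frac{6\,|1-\zeta^{-L}|^4}{10\,(1-\xi^{-L})^2}.$$

For $L\ge4$ the last fraction is at most $0.6\,(1.12)^4/(0.99)^2<1$. ■

On a ring of 40 links, every deadbeat averaging law thus has margin below $3\times10^{-8}$.

Giving up exact deadbeat does not remove the problem when memory is bounded. In case (a), any law with memory $m$ and all poles in $|\lambda|\le\rho<1$ has

$$\eta\le L\left[\frac1L\Big(\frac{1+\rho}{1-\rho}\Big)^m\right]^L.$$

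For fixed $m$ and fixed $\rho$, however close to 1, this bound decays faster than exponentially in $L$.

### B. Nonlinear algorithm

The algorithm can fail to converge even when the sensitivities at equilibrium are known exactly. Fix $0<\theta\le1$ and set $c_l=12$ on the ring. At path price $2|L(s)|+q$ with $|q|\le1$, let source $s$ transmit at rate

$$3-\phi(q),\qquad\phi(q)=q+\theta q^3.$$

Outside this price range it stays at the corresponding rate limit. This demand comes from an increasing utility on $[2-\theta,4+\theta]$ with $1/(1+3\theta)\le-U_s''\le1$, which is nearly quadratic for small $\theta$. The equilibrium is $p_l^*=2$, and every $\beta_s=1$. The projected gradient algorithm converges globally here for small enough stepsize [2, Theorem 2].

**Theorem 5:** On this ring suppose $r=\theta^{-1/2}(1.13)^{-L}\le1$. For every deadbeat averaging law, the nonlinear algorithm (1) has a trajectory of period two with

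$$0<\max_l|p_l(t)-p_l^*|\le r\quad\text{for all }t.$$

This holds with or without projection onto nonnegative prices.

*Proof:* We look for a solution $\tilde p_l(t)=(-1)^{t+a_l}w_l$. Write $w^s=\sum_{l\in L(s)}w_l$. By C2, source $s$ sees the price deviation $(-1)^{t+b_s}w^s$. If all $|w^s|\le1$, then, since $\phi$ is odd,

$$y_l(t)-c_l=(-1)^{t+1+a_l}\sum_{s\in S(l)}\phi(w^s).$$

Equation (1) requires this to equal $d_l(-1)(-1)^{t+1+a_l}w_l$. It is therefore enough to find a small nonzero solution of

$$[(\Delta-A)w]_l=\theta\sum_{s\in S(l)}(w^s)^3\quad\text{for all }l. \tag{13}$$

Minimize $w^T(\Delta-A)w$ subject to $\sum_s(w^s)^4=1$. The constraint set is compact because every link has a single-link source. By (7), the minimum $\epsilon$ is positive. A minimizer $\hat w$ satisfies the Lagrange condition

$$[(\Delta-A)\hat w]_l=\epsilon\sum_{s\in S(l)}(\hat w^s)^3,$$

where the multiplier is identified by taking the inner product with $\hat w$. Hence $w=\sqrt{\epsilon/\theta}\,\hat w\ne0$ solves (13).

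To bound $\epsilon$, scale the vector $v$ of (8) so that $\sum_s(v^s)^4=1$. There are $2L$ sources, so the Cauchy–Schwarz inequality and Corollary 1(b) give

$$\epsilon\le v^T(\Delta-A)v=(g-1)\sum_s(v^s)^2\le(g-1)\sqrt{2L}\le(1.29)^{-L}.$$

Thus $|w^s|\le\sqrt{\epsilon/\theta}\le r$ for every source. The single-link sources give $|w_l|\le r$. All prices are at least 1, so the projection is inactive. ■

No deadbeat averaging law is globally stable on these rings. Its region of attraction does not even contain all price histories within distance $r$ of equilibrium.

## V. CONCLUSION

The best worst-case margin of deadbeat price averaging is $\max\{2/H-1,0\}$. Above $H=2$ there are networks on which longer memory, signed weights and centralized design all leave an exponentially small margin. Allowing links to filter past rates removes this limit.

These results have limitations. The threshold is a worst-case statement, so an individual network with $H>2$ may still have a robust deadbeat law. Our upper bounds on the margin use even round trips, and we have not proved their exponential rates optimal. The law of Theorem 1 may use exponential memory, and Theorem 4 gives no bound on memory or settling time. It remains open whether the margin $2/H-1$ can be reached with memory proportional to $\bar d$.
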